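# Persistent False Roots of the GARCH Score and the Large Sample Shape of Score Permutation Confidence Regions

Claude

*Autonomous unpublished manuscript*

**Abstract.** GARCH models are usually fitted by Quasi-Maximum Likelihood (QML), and the Score Permutation (ScoPe) method surrounds the fit with an exact, distribution-free confidence region. This region can fall into pieces, since the score may have several roots. We ask whether the extra roots disappear as the sample grows. For correctly specified, stationary GARCH(1,1) models, the answer differs on the two sides of the true coefficient $\beta^*$. The limiting score never has a false root with $\beta\ge\beta^*$. Below $\beta^*$, a piece of the limiting profile quasi-likelihood can approximate any continuous function, up to rescaling the axes, even for noises arbitrarily close to Gaussian. Hence there can be arbitrarily many local maxima. Moreover, every true parameter has a false local maximum under some bounded noise. We also prove that the volume of ScoPe regions does not tend to zero, even for Gaussian noise, and that a centered version of the method can keep any prescribed number of components.

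## 1 INTRODUCTION

Volatility clustering is commonly described by the ARCH and GARCH models of Engle (1982) and Bollerslev (1986). Their parameters are estimated by maximizing a Gaussian quasi-likelihood, whose *global* maximizer is strongly consistent under weak assumptions on the noise (Berkes et al., 2003; Straumann and Mikosch, 2006).

Many procedures, however, see the quasi-likelihood only through its gradient, the *score*. One of them is the ScoPe method of Csáji (2016). It accepts a parameter unless its score is large compared with scores recomputed from permuted residuals. The resulting region has exact coverage for every sample size, but it cannot tell one root of the score from another. Csáji displays a region with two components, and studies the rejection of false parameters only experimentally. It is natural to ask whether the extra components are a small sample effect.

Linear theory suggests that they are. For ARMA models of the correct orders, the true parameter is the only stationary point of the limiting Gaussian likelihood, whatever the noise distribution (Åström and Söderström, 1974). Relatives of ScoPe are strongly consistent for ARX systems (Carè et al., 2024) and for linear regression (Szentpéteri and Csáji, 2024).

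The warnings known to us concern finite samples. Kolumbán et al. (2015) observed that sign-perturbation regions contain every zero of the gradient, and gave a disconnected example with seven observations. Doornik and Ooms (2008) found multimodal GARCH likelihoods caused by dummy regressors. The limiting GARCH criterion is known to have a unique global optimum and to be convex near it (Werge and Wintenberger, 2022). We are not aware of results on its other stationary points.

Here we prove the following for GARCH(1,1) models.

- The true parameter is the root of the limiting score with the *largest* $\beta$ (Theorem 1).
- *Every* true parameter has a false local optimum under some four-valued noise (Theorem 2).
- The limiting profile criterion can have an *arbitrary local shape* (Theorem 3). For a Baire generic noise, the number of local optima is unbounded as the true parameter varies.
- ScoPe regions eventually contain fixed open balls (Theorem 4). After centering, they concentrate on rescalings of the roots, but can keep arbitrarily many components (Theorem 5).

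## 2 GARCH MODELS AND QUASI-MAXIMUM LIKELIHOOD

A GARCH(1,1) process is given by
$$X_t=\sqrt{h^*_t}\,\varepsilon_t,\qquad h^*_{t+1}=\omega^*+\alpha^*X_t^2+\beta^*h^*_t,$$
where $\{\varepsilon_t\}$ is i.i.d. with zero mean and unit variance. We write $z_t\triangleq\varepsilon_t^2$, $\theta=(\omega,\alpha,\beta)$, and
$$\Theta_+\triangleq(0,\infty)^2\times(0,1),\qquad \Theta\triangleq\{\theta\in\Theta_+:\alpha+\beta<1\}.$$
Our standing assumptions, which all our examples satisfy, are these.

**(A1)** *$\theta^*\in\Theta$, and $\{X_t\}$ is the stationary solution.*

**(A2)** *$z_0$ is not constant, and $\mathbb E z_0^{1+\gamma}<\infty$ for some $\gamma>0$.*

After decreasing $\gamma$, we have $\mathbb E(\alpha^*z_0+\beta^*)^{1+\gamma}<1$, and so $\mathbb E|X_0|^{2+2\gamma}<\infty$.

Given $X_0,\dots,X_n$, let $\hat h_t(\theta)\triangleq\omega+\alpha X_{t-1}^2+\beta\hat h_{t-1}(\theta)$. We start from $\hat h_0(\theta)=b_0\omega$ with any $b_0\ge0$, which covers the usual choices $0$ and $\omega$. The squared residuals are $e_t(\theta)\triangleq X_t^2/\hat h_t(\theta)$, and $\bar e(\theta)$ is their average over $1\le t\le n$. The QML estimate minimizes
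$$\ell_n(\theta)\triangleq\frac1n\sum_{t=1}^n\big[\log\hat h_t(\theta)+e_t(\theta)\big].$$

The stationary version of $\hat h_t$ is
$$h_t(\theta)\triangleq\frac{\omega}{1-\beta}+\alpha\sum_{k\ge0}\beta^kX^2_{t-1-k},\tag{1}$$
and $h_t(\theta^*)=h_t^*$. Let $d(x)\triangleq\log x+1/x-1$. This function is positive except at $1$, increases on $[1,\infty)$, and satisfies $d(1+y)\le\min\{y^2/2,\log(1+y)\}$ for $y\ge0$. The *limiting criterion*, its *profile* and the mean squared residual are
$$L(\theta)\triangleq\mathbb E\,d\big(h_0(\theta)/h_0^*\big),\qquad \Lambda(\beta)\triangleq\inf_{\omega,\alpha>0}L(\theta),\qquad \mu(\theta)\triangleq\mathbb E\big[h_0^*/h_0(\theta)\big].$$

If $h_0(\theta)=h_0^*$ a.s., then $\omega-\omega^*+[(\alpha-\alpha^*)z_0+\beta-\beta^*]h_0^*=0$. As $z_0$ and $h_0^*$ are independent and nonconstant, this forces $\theta=\theta^*$. Thus $L$ vanishes only at $\theta^*$.

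The next lemma is standard.

**Lemma 1.** *The functions $L$ and $\mu$ are $C^2$ on $\Theta_+$ and can be differentiated under the expectation. Almost surely, uniformly on compact sets,*
$$\ell_n\to L+1+\mathbb E\log h_0^*,\quad \nabla\ell_n\to\nabla L,\quad \bar e\to\mu,\quad \frac1n\sum_{t=1}^n\frac{\nabla\hat h_t}{\hat h_t}\to\mathbb E\frac{\nabla h_0}{h_0}.$$

*Proof.* Let $K\subset\Theta_+$ be compact and $q\ge1$. We have $\alpha\beta^kX^2_{-1-k}/h_0\le(\alpha\beta^kX_{-1-k}^2/\omega)^{1/q}$, and the $L^q$ norm of the supremum of this bound over $K$ decays geometrically in $k$. Hence $\sup_K\|\nabla^jh_0\|/h_0$ has all moments for $j=1,2$. Hölder's inequality then gives the domination needed for differentiation and for the ergodic theorem in $C(K)$. Finally, $\hat h_t-h_t$ and its gradient vanish exponentially fast, uniformly on $K$. $\square$

We call a compact set $\mathcal W\subset\Theta_+$ a *well* if every minimizer of $L$ over $\mathcal W$ is an interior point of $\mathcal W$. Its *level* is $\min_{\mathcal W}L$. The minimum over the boundary exceeds the level, so wells survive uniformly small changes of $L$.

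By Lemma 1, almost surely for all large $n$, a given well contains a local maximum of the quasi-likelihood, and hence a root of the score. Small closed balls around $\theta^*$ are wells. We are interested in wells that do not contain $\theta^*$.

## 3 NO FALSE ROOTS ABOVE THE TRUE COEFFICIENT

**Theorem 1.** *Assume (A1) and (A2). For every $\theta\in\Theta_+$ with $\beta\ge\beta^*$,*
$$(\theta-\theta^*)^{\mathrm T}\nabla L(\theta)\ \ge\ \frac{\beta+\beta^*}{2\beta}\;\mathbb E\Big(1-\frac{h_0^*}{h_0(\theta)}\Big)^2.\tag{2}$$
*Consequently, $\theta^*$ is the only zero of $\nabla L$ with $\beta\ge\beta^*$, and $\Lambda$ is nondecreasing on $[\beta^*,1)$.*

### Proof of Theorem 1

We express the derivative in the direction $\theta-\theta^*$ as a filtered prediction error, as in the positive realness arguments of linear identification (Ljung, 1977). The new difficulty is the random weight $1/h_t^2$.

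Let $\Delta_t\triangleq h_t-h_t^*$ and $G_t\triangleq(\theta-\theta^*)^{\mathrm T}\nabla h_t$. The left side of (2) is $\mathbb E[\Delta_tG_t/h_t^2]$. The recursions give
$$G_t-\beta G_{t-1}=\omega-\omega^*+(\alpha-\alpha^*)X_{t-1}^2+(\beta-\beta^*)h_{t-1}=\Delta_t-\beta^*\Delta_{t-1}.$$
With $U_t\triangleq\sum_{k\ge0}\beta^k\Delta_{t-k}$, we therefore have $\Delta_t=U_t-\beta U_{t-1}$ and $G_t=U_t-\beta^*U_{t-1}$. Expanding both sides shows that
$$\Delta_tG_t=\frac{\beta+\beta^*}{2\beta}\,\Delta_t^2+\frac{\beta-\beta^*}{2\beta}\,\big(U_t^2-\beta^2U_{t-1}^2\big).$$
Since $h_t\ge\beta h_{t-1}$,
$$\frac{U_t^2-\beta^2U_{t-1}^2}{h_t^2}\ \ge\ \frac{U_t^2}{h_t^2}-\frac{U_{t-1}^2}{h_{t-1}^2}.$$
By stationarity the right side has zero mean, provided $U_t/h_t\in L^2$. For $\beta\ge\beta^*$, formula (1) gives $h_t^*/h_t\le\max\{\omega^*/\omega,\alpha^*/\alpha\}$. So $|U_t|/h_t$ is at most a constant times $\sum_k\beta^kh_{t-k}/h_t=1+\beta\,\partial_\beta h_t/h_t$, which has all moments. This proves (2).

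The right side of (2) is positive for $\theta\ne\theta^*$. Thus $L$ strictly increases along the segment from $\theta^*$ to $\theta$. The third coordinate takes every value of $[\beta^*,\beta]$ on this segment, and both consequences follow. $\square$

## 4 A FALSE MAXIMUM FOR EVERY TRUE PARAMETER

**Theorem 2.** *For every $\theta^*\in\Theta$ there is a symmetric, four-valued noise for which $L$ has a well inside $\{\beta\le5\beta^*/9\}$. If $\beta^*\ge9\alpha^*$, the well can be placed in $\Theta$, and the kurtosis of the noise can be taken below $3$.*

The second statement covers values typical of daily returns, such as $\alpha^*=0.08$, $\beta^*=0.9$.

### Proof of Theorem 2

We use a squared noise that is constant apart from rare, large shocks. A whole line of parameters then predicts perfectly between shocks. On that line, $L$ only measures the cost of recovering from one shock, and this cost is not monotone in $\beta$.

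**The noise.** Let
$$u\triangleq\min\{1,\beta^*/(9\alpha^*)\},\qquad\rho\triangleq\alpha^*u+\beta^*,\qquad y\triangleq\rho/(\alpha^*u).$$
Then $y\ge10$, $\rho<1$ and $\rho/2\le5\beta^*/9$. For large $M$, put $u_M\triangleq u(1-1/M)$ and $p\triangleq(1-u_M)/(M-u_M)$.

Let $z_t=M$ with probability $p$ and $z_t=u_M$ otherwise, and give $\varepsilon_t$ a fair random sign. Then $\mathbb Ez_t=1$. If $u=1$, we also have $\mathbb Ez_t^2\to2$ as $M\to\infty$.

**The recovery cost.** For $0\le x\le1/2$, define
$$A(x)\triangleq y(1-x)-1,\qquad F(x)\triangleq\sum_{j\ge0}d\big(1+A(x)x^j\big).$$
The function $F$ is continuous and $F(x)=d(y(1-x))+O(x^2)$. Hence $F(x)<F(0)$ for small $x>0$. On the other hand, $A(1/2)\ge4$, so
$$F(1/2)\ge d(y/2)+d(3)+d(2)+d(3/2)=d(y/2)+\log9-\tfrac32>d(y/2)+\log2>F(0).$$
Here we used $e^{3/2}<9/2$ and $d(y)-d(y/2)=\log 2-1/y$. Thus there are $0<x_0<x_1<1/2$ with
$$F(x_1)<\min\{F(x_0),F(1/2)\}.$$
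Consider the set
$$\mathcal W\triangleq\{|\omega-\omega^*|\le\zeta,\ \ |\alpha u+\beta-\rho|\le\zeta,\ \ \rho x_0\le\beta\le\rho/2\}.$$
We fix $\zeta>0$ so small that $\mathcal W\subset\Theta_+$, and $\mathcal W\subset\Theta$ if $u=1$. Let $R_t\triangleq h_t/h_t^*$. On $\mathcal W$ we have $\beta<\beta^*$, so (1) gives
$$R_t\le\max\{\omega/\omega^*,\alpha/\alpha^*\}.\tag{3}$$
Let $E_j$ be the event that the last shock before time $0$ occurred at time $-j-1$. Its probability is $p(1-p)^j$.

**Upper bound.** Put $\rho_M\triangleq\alpha^*u_M+\beta^*$ and
$$\theta_M\triangleq\big(\omega^*,\ \rho_M(1-x_1)/u_M,\ \rho_Mx_1\big).$$
This converges to an interior point of $\mathcal W$. At $\theta_M$,
$$\Delta_{t+1}=(\alpha-\alpha^*)(z_t-u_M)h_t^*+\beta\Delta_t.$$
Together with (3), this gives $0\le R_t-1\le\alpha/\alpha^*-1$, and the last quantity tends to $A(x_1)$.

If there is no shock at time $t$, then $h^*_{t+1}\ge\rho_Mh_t^*$ yields $R_{t+1}-1\le x_1(R_t-1)$. Summing over the events $E_j$, we get
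$$\limsup_{M\to\infty}L(\theta_M)/p\le F(x_1).\tag{4}$$

**Lower bound.** Now let $\theta_M\to\theta$ be any convergent sequence in $\mathcal W$. We have
$$R_{t+1}=\frac{\omega/h_t^*+\alpha z_t+\beta R_t}{\omega^*/h_t^*+\alpha^*z_t+\beta^*}.$$
Always $h_t^*\ge\omega^*$, and on $E_j$ we have $h_t^*\ge\alpha^*M\omega^*(\beta^*)^j$ for $-j\le t\le0$. With (3), it follows that $R_0\to R^{(j)}$ uniformly on $E_j$, where
$$R^{(0)}=\alpha/\alpha^*,\qquad R^{(j+1)}=(\alpha u+\beta R^{(j)})/\rho.$$
By Fatou's lemma, $\liminf L(\theta_M)/p\ge\sum_jd(R^{(j)})$. Since $R^{(j)}\to\alpha u/(\rho-\beta)$, this sum is infinite unless $\alpha u+\beta=\rho$. In that case it equals $F(\beta/\rho)$.

Suppose next that $\alpha u+\beta=\rho$ but $\omega\ne\omega^*$. Each term of
$$h_0^*=\omega^*\sum_{k\ge0}\prod_{i=1}^k(\alpha^*z_{-i}+\beta^*)$$
converges in probability. The tails of the series are uniformly small in probability, because $\mathbb E\sqrt{\alpha^*z_0+\beta^*}\to\sqrt\rho<1$. Hence $h_0^*\to\omega^*/(1-\rho)$ in probability.

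As $\mathbb EX_0^2$ does not depend on $M$, we can also pass to the limit in (1). This gives $h_0-h_0^*\to(\omega-\omega^*)/(1-\beta)\neq0$ in probability. Therefore $\liminf L(\theta_M)>0$, and again $L(\theta_M)/p\to\infty$.

A boundary point of $\mathcal W$ with $\omega=\omega^*$ and $\alpha u+\beta=\rho$ has $\beta/\rho\in\{x_0,1/2\}$. By compactness,
$$\liminf_{M\to\infty}\ \min_{\partial\mathcal W}L/p\ \ge\ \min\{F(x_0),F(1/2)\}>F(x_1).$$
Comparison with (4) shows that $\mathcal W$ is a well for large $M$. $\square$

## 5 PROFILES OF ARBITRARY SHAPE

The profile is monotone to the right of $\beta^*$. We now show that to the left it obeys no such constraint, even for noises close to a prescribed one.

**Theorem 3.** *Let $\varepsilon^\circ$ have zero mean, unit variance and a finite fourth moment. Let $f\in C[1,2]$ and $\zeta>0$. Then there exist*

- *a positive, finitely valued random variable $S$, independent of $\varepsilon^\circ$, with $\mathbb ES=1$ and $\mathbb E|S-1|<\zeta$,*
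- *a parameter $\theta^*\in\Theta$, and numbers $\delta\in(0,1/2)$, $\eta>0$, $\Lambda_0\in\mathbb R$,*

*such that the GARCH(1,1) process with parameter $\theta^*$ and noise distributed as $\sqrt S\,\varepsilon^\circ$ satisfies*
$$\Big|\frac{\Lambda(1-\delta s)-\Lambda_0}{\eta}-f(s)\Big|<\zeta\qquad\text{for all }s\in[1,2].$$
*For these values of $\beta$ the infimum defining $\Lambda$ is attained, and all minimizers lie in one compact subset of $\Theta$.*

Let $\mathcal P$ be the complete metric space of laws with zero mean and unit variance, under the quadratic Wasserstein distance. For $\theta^*\in\Theta$, the criterion $L$ is finite and continuous for every noise law in $\mathcal P$.

**Corollary 1.** *Let $\mathcal P_N$ be the set of noise laws for which some $\theta^*\in\Theta$ produces $N$ wells in $\Theta$ with distinct levels. Then $\mathcal P_N$ is open and dense in $\mathcal P$, and it contains finite Gaussian scale mixtures arbitrarily close to $\mathcal N(0,1)$. In particular, $\bigcap_N\mathcal P_N$ is a dense $G_\delta$ set.*

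### Proof of Theorem 3

We make the true volatility so slow that a filter with memory $1/\delta$ sees it as a random constant. The filter's error then consists of its responses to isolated shocks. Each shock size adds a bump to the profile, and positive combinations of bumps approximate any function up to a constant. We first build this idealized model and then realize it by two approximations.

**Step 0: a stability lemma.** For a pair $(V,Z)$ of positive random variables, let
$$J(c,a)\triangleq\mathbb E\,d(cV+aZ),\qquad(c,a)\in[0,\infty]^2,$$
with $d(0)=d(\infty)=\infty$. Call the pair *proper* if all minimizers of $J$ lie in $O\triangleq(0,\infty)\times(0,1)$.

In the GARCH model, with $\lambda=1-\beta$, we have $L(\theta)=J(\omega/\lambda,\alpha/\lambda)$ for
$$V=\frac1{h_0^*},\qquad Z=\frac{\lambda}{h_0^*}\sum_{j\ge0}(1-\lambda)^jX^2_{-1-j}.\tag{5}$$
Moreover, $(c,a)\in O$ means exactly that $\theta\in\Theta$.

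**Lemma 2.** *Let $(V_i,Z_i)\to(V,Z)$ in distribution, all variables being positive.*

*(a) If $(c_i,a_i)\to(c,a)$ in $[0,\infty]^2$, then $\liminf J_i(c_i,a_i)\ge J(c,a)$. In particular, every $J$ attains its minimum.*

*(b) Suppose that $(V,Z)$ is proper and $\sup_i\mathbb E[\sqrt{V_i}+\sqrt{Z_i}+V_i^{-2}]<\infty$. Then $\min J_i\to\min J$, every accumulation point of minimizers of $J_i$ minimizes $J$, and $(V_i,Z_i)$ is proper for large $i$.*

*Proof.* Part (a) is Fatou's lemma. For $(c,a)\in O$, the bound $d(cV_i+aZ_i)\le\log^+(cV_i+aZ_i)+1/(cV_i)$ gives uniform integrability, so $J_i(c,a)\to J(c,a)$. Apply this at a minimizer of $J$, and use (a), the compactness of $[0,\infty]^2$ and the openness of $O$. $\square$

We need the pairs (5), with $\lambda=\delta s$, to have the following property:
$$\text{for every }s\in[1,2],\text{ the pair is proper and }\ |\min J-\Lambda_0-\eta f(s)|<\eta\zeta.\tag{6}$$
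Suppose that a sequence of families of pairs converges in distribution, along every convergent sequence $s_i\to s$, to a family with property (6), and that the moment bound of Lemma 2 holds. Then the approximating families eventually have property (6). Otherwise, Lemma 2(b) would fail along a convergent sequence of violating values $s_i$.

**Step 1: choosing the shock sizes.** Put $\xi\triangleq(\varepsilon^\circ)^2$ and
$$\psi(x)\triangleq\frac1x\int_0^x\mathbb E\,d(1+y\xi)\,\frac{dy}{y}.$$
This function is positive and continuous. It is $O(x)$ at zero and $O(x^{-1}\log^2x)$ at infinity, so it is integrable with respect to $dx/x$.

The functions $s\mapsto\int\psi(ws)g(w)\,dw/w$, with $g\in C_c(0,\infty)$, are dense in $C[1,2]$, by the duality argument familiar from Wiener's Tauberian theorem. Indeed, a signed measure $\sigma$ on $[1,2]$ that annihilates them satisfies $\int\psi(ws)\,\sigma(ds)=0$ for all $w>0$. Integrating against $w^{\mathrm it}dw/w$ gives
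$$\int_0^\infty\psi(x)x^{\mathrm it}\,\frac{dx}x\ \cdot\int s^{-\mathrm it}\,\sigma(ds)=0.$$
The first factor is nonzero for small real $t$, and the second is an entire function of $t$. Hence the second vanishes identically, and $\sigma=0$.

Choose $g$ whose transform is close to $f$, and add $(1+\|g\|_\infty)\mathbf 1_{[1/T,T]}$ to it. For large $T$, the result is nonnegative, and its transform has changed by a constant plus a uniformly small error. Passing to Riemann sums, we obtain finitely many $\nu_i,w_i>0$ and a constant $A_0$ with
$$\Big|\sum_i\nu_i\psi(w_is)-A_0-f(s)\Big|<\zeta/2\qquad\text{on }[1,2].\tag{7}$$
Write $\bar\nu\triangleq\sum_i\nu_i$.

**Step 2: the idealized model.** Define a Lévy measure $\Pi_s$ on $(0,\infty)$ by
$$\int\varphi\,d\Pi_s=\sum_i\frac{\nu_i}{w_i}\int_0^\infty\mathbb E\,\varphi(sw_i\xi e^{-s\tau})\,d\tau\qquad(\varphi\ge0,\ \varphi(0)=0).$$
Its first moment is $\bar\nu$, and its second moment is bounded over $s\in[1,2]$. A change of variables gives
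$$\int d(1+y)\,\Pi_s(dy)=\sum_i\nu_i\psi(w_is).\tag{8}$$
Let $T_\eta$ be the driftless subordinator with Lévy measure $\Pi_s$, at time $\eta\le1/(2\bar\nu)$. Put $Z_\eta\triangleq1-\eta\bar\nu+T_\eta$. Then $Z_\eta\ge1/2$, $\mathbb EZ_\eta=1$ and $\operatorname{Var}Z_\eta=O(\eta)$. All estimates of this step are uniform in $s$, as $\eta\to0$.

Let $G$ have three bounded derivatives on $[1/2,\infty)$, with $G(1)=G'(1)=0$. Dynkin's formula reads
$$\mathbb EG(Z_\eta)=\int_0^\eta\mathbb E\int\big[G(Z_t+y)-G(Z_t)-yG'(Z_t)\big]\,\Pi_s(dy)\,dt.$$
The bracket is Lipschitz in $Z_t$ with constant $\|G'''\|_\infty y^2/2$, and $\mathbb E|Z_t-1|=O(\sqrt\eta)$. Therefore
$$\mathbb EG(Z_\eta)=\eta\int G(1+y)\,\Pi_s(dy)+O(\eta^{3/2}).\tag{9}$$
In particular, for $j=1,2$,
$$Q_j\triangleq\mathbb E\frac{(Z_\eta-1)^2}{Z_\eta^j}=\eta q_j(s)+o(\eta),\qquad q_j(s)\triangleq\int\frac{y^2}{(1+y)^j}\,\Pi_s(dy).$$
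The functions $q_j$ are positive and continuous. Fix $k>1$ so large that
$$v\triangleq\frac1{k+1}<\min_{s\in[1,2]}\frac{q_2(s)}{q_1(s)}.$$
Let $V$ be independent of $Z_\eta$ and gamma distributed, with shape $k+1$ and rate $k$. We claim that $(V,Z_\eta)$ satisfies (6) for small $\eta$, with $\Lambda_0=\eta A_0$.

To check this, we may rescale $c$ and assume $\mathbb EV=1$, so that $\operatorname{Var}V=v$. We have $J(0,1)\to0$, while $\mathbb E\,d(cV+a)$ vanishes only at $(0,1)$. By Lemma 2(a), all minimizers of $J$ tend to $(0,1)$.

Near this point, with $c\ge0$, the argument of $d$ is at least $1/4$, so $d'$ and $d''$ are bounded. As $Z_\eta\to1$ in $L^2$ and $d''(1)=1$, the Hessian of $J$ tends to
$$\begin{pmatrix}1+v&1\\1&1\end{pmatrix}$$
when $\eta\to0$ and $(c,a)\to(0,1)$. From $d'(x)=1/x-1/x^2$ and $\mathbb EZ_\eta=1$, we get
$$\partial_cJ(0,1)=-Q_1-Q_2,\qquad\partial_aJ(0,1)=-Q_1.$$
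This gradient is $O(\eta)$ and the limiting Hessian is positive definite. Thus every minimizer is within $O(\eta)$ of $(0,1)$, and $\min J=J(0,1)+O(\eta^2)$. Together with (7), (8) and (9), this proves the inequality in (6).

At a minimizer $(c,1+b)$ we have $\partial_aJ=0$ and $\partial_cJ\ge0$, that is,
$$c+b=Q_1+o(\eta),\qquad(1+v)c+b\ge Q_1+Q_2+o(\eta).$$
Hence, for small $\eta$,
$$c\ge\eta q_2/v+o(\eta)>0,\qquad b\le\eta(q_1-q_2/v)+o(\eta)<0.$$
So the pair is proper. We now fix such an $\eta$, also requiring $2\eta\bar\nu<\zeta$.

**Step 3: the noise.** For small $\delta$, let $S=w_i/\delta$ with probability $\delta\eta\nu_i/w_i$. With the remaining probability, let $S$ equal the constant $S_\delta$ for which $\mathbb ES=1$. Then $S_\delta\ge1-\eta\bar\nu$ and $S_\delta\to1-\eta\bar\nu$. Consequently,
$$\mathbb E|S-1|=2\,\mathbb E(1-S)^+\le2\eta\bar\nu<\zeta.$$
Let the $z_t$ be distributed as $S\xi$, independently of $V$, and put
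$$Z^\delta\triangleq\lambda\sum_{j\ge0}(1-\lambda)^jz_{-1-j},\qquad\lambda=\delta s.$$
For $t>0$ and $x_j=t\lambda(1-\lambda)^j$, we have $\sum_jx_j^2=O(\delta)$. As $\delta\to0$ and $s$ converges,
$$-\log\mathbb Ee^{-tZ^\delta}=\sum_j\mathbb E\big(1-e^{-x_jS\xi}\big)+O(\delta)\ \longrightarrow\ t(1-\eta\bar\nu)+\eta\int(1-e^{-ty})\,\Pi_s(dy).$$
The value $S_\delta$ gives the first term, and the other values of $S$ give Riemann sums for the second. Thus $Z^\delta\to Z_\eta$ in distribution.

Since $\mathbb EZ^\delta=1$ and $\mathbb EV^{-2}<\infty$, Step 0 shows that $(V,Z^\delta)$ satisfies (6) for small $\delta$. Fix such a $\delta$. The noise is now fixed, and $\kappa\triangleq\operatorname{Var}z_0\in(0,\infty)$.

**Step 4: the true parameter.** Let $\alpha^*\to0$, with
$$\omega^*=1-\alpha^*-\beta^*=k\kappa(\alpha^*)^2/2.$$
This is the scaling of Nelson (1990), to whom the inverse gamma limit below is due. We derive it for our noise. We have
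$$h_1^*-h_0^*=\omega^*(1-h_0^*)+\alpha^*(z_0-1)h_0^*,\tag{10}$$
$$\mathbb Eh_0^*=1,\qquad\mathbb E(h_0^*)^2=\frac{2-\omega^*}{2-\omega^*-2/k}\to\frac k{k-1}.$$

Let $H$ be a subsequential weak limit of $h_0^*$, and let $\varphi'=g\in C_c^\infty(\mathbb R)$. Expand the identity $\mathbb E[\varphi(h_1^*)-\varphi(h_0^*)]=0$ to second order, using (10). Since $h_1^*\ge\beta^*h_0^*\ge h_0^*/2$, only a bounded range of $h_0^*$ contributes. The remainder is thus $o((\alpha^*)^2)$ by dominated convergence, and we obtain
$$\mathbb E\big[k(1-H)g(H)+H^2g'(H)\big]=0.$$
On $(0,\infty)$, this first order distributional equation forces a density proportional to $x^{-k-2}e^{-k/x}$. That density contributes zero to the identity for every $g$, so taking $g(0)\ne0$ excludes an atom at zero. Hence $1/h_0^*\to V$ in distribution.

Next we bound the mean of $V^*\triangleq1/h_0^*$. Note that $\omega^*V^*\le1-\beta^*\le1/2$. The variable
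$$Y\triangleq h_1^*/h_0^*-1=\omega^*(V^*-1)+\alpha^*(z_0-1)$$
is at least $-1/2$, so $0=\mathbb E\log(1+Y)\ge\mathbb EY-\mathbb EY^2$. Dividing by $\omega^*$ gives
$$\mathbb EV^*\le1+2/k+\omega^*\,\mathbb E(V^*-1)^2\le1+2/k+\omega^*+\tfrac12\mathbb EV^*.$$
So $\mathbb EV^*$ is bounded. For the variable $Z$ in (5), the Cauchy–Schwarz inequality gives $\mathbb E\sqrt Z\le(\mathbb EV^*)^{1/2}$. The moment condition of Lemma 2 therefore holds.

Finally, $Y\to0$ in probability, so $h^*_{-j}/h_0^*\to1$ in probability for each $j$. The variable $h^*_{-l}$ is independent of $z_{-l},\dots,z_{-1}$. The tail $\lambda\sum_{j\ge l}(1-\lambda)^jX^2_{-1-j}$ has mean at most $(1-\delta)^l$, and $V^*$ is tight. It follows that the pair (5) converges in distribution to $(V,Z^\delta)$, along every convergent sequence of values of $s$.

By Step 0, the pairs (5) satisfy (6) for small $\alpha^*$. Applied to this final family with $s_i\to s$, Lemma 2(b) shows that the set of minimizing triples $(s,c,a)$ is closed in $[1,2]\times[0,\infty]^2$. It is thus a compact subset of $[1,2]\times O$. $\square$

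### Proof of Corollary 1

Take disjoint closed intervals $I_1,\dots,I_N\subset[1,2]$, and an $f$ that has minimum $j$ on $I_j$ and equals $N+1$ at all endpoints. Apply Theorem 3 with $\zeta<1/2$. Choose a compact rectangle in $O$ whose interior contains all minimizers $(c,a)$. The parameters with $(c,a)$ in this rectangle and $s\in I_j$ form a well, and the $N$ levels are distinct.

We have $\mathbb E(\sqrt S\varepsilon^\circ-\varepsilon^\circ)^2\le\mathbb E|S-1|<\zeta$, and laws with a finite fourth moment are dense in $\mathcal P$. Hence $\mathcal P_N$ is dense. A Gaussian $\varepsilon^\circ$ gives the scale mixtures.

For openness, fix $\theta^*$ and couple a second noise to the first so that $\mathbb E|\tilde z_0-z_0|\to0$. The variance recursion gives
$$\mathbb E|\tilde h_0^*-h_0^*|\le\frac{\alpha^*\,\mathbb Eh_0^*\;\mathbb E|\tilde z_0-z_0|}{1-\alpha^*-\beta^*}\to0.$$
By (1), $\mathbb E\sup_K|\tilde h_0-h_0|\to0$ for compact $K\subset\Theta_+$. All these variances are bounded away from zero, so $\tilde L\to L$ uniformly on $K$. The wells and the distinctness of their levels are preserved. $\square$

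## 6 ASYMPTOTICS OF SCORE PERMUTATION

We recall the construction of Csáji (2016). For a permutation $\pi$ of $\{1,\dots,n\}$, start from $\bar h_1=\hat h_1(\theta)$ and $g_1=\nabla\hat h_1(\theta)$, and let
$$\bar h_{t+1}=\omega+(\alpha e_{\pi(t)}+\beta)\bar h_t,\qquad g_{t+1}=(1,\ \bar h_te_{\pi(t)},\ \bar h_t)^{\mathrm T}+\beta g_t.$$
With $D_t\triangleq g_t/\bar h_t$, the score of the sample generated by the permuted residuals is
$$B(\theta,\pi)\triangleq\frac1n\sum_{t=1}^n(1-e_{\pi(t)})D_t.$$

Fix integers $m>r>0$. Let $\pi_0$ be the identity, so that $B(\theta,\pi_0)=\nabla\ell_n(\theta)$. Let $\pi_1,\dots,\pi_{m-1}$ be i.i.d. uniform permutations, independent of the data. The ScoPe region $\widehat\Theta_n$ consists of the $\theta\in\Theta$ for which $\|B(\theta,\pi_0)\|$ is among the $m-r$ smallest of the $m$ norms, with ties broken at random. Csáji's Theorem 3 states that it covers $\theta^*$ with probability $1-r/m$ if $\hat h_0(\theta^*)=h_0^*$. Our asymptotic results do not need this last condition.

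**Theorem 4.** *Assume (A1) and (A2), and consider the open set*
$$\mathcal U\triangleq\Big\{\theta\in\Theta:\ \|\nabla L\|^2<(1-\mu)^2\Big[\frac1{\omega^2+\alpha^2}+\frac1{(1+\beta+\alpha\mu)^2}\Big]\Big\}.$$
*Almost surely, each compact subset of $\mathcal U$ lies in $\widehat\Theta_n$ for all large $n$. Moreover, $\mathcal U$ meets the interior of every well contained in $\Theta$. In particular, $\liminf_n\operatorname{vol}(\widehat\Theta_n)>0$ almost surely.*

The cause is that the squared residuals need not average to one. Csáji mentions that the residuals may first be standardized. We study a version of this idea, based on the *centered* statistic
$$C(\theta,\pi)\triangleq\frac1n\sum_{t=1}^n(\bar e-e_{\pi(t)})D_t.$$
Let $\widehat\Theta_n^{\,c}$ be the region built from $C$ in place of $B$, with ties resolved in favor of inclusion. Csáji's coverage proof only uses that the statistic at $\theta^*$ is a fixed function of the initial values and the permuted noise. So this region has coverage at least $1-r/m$ under the same condition.

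Let $\mathcal Z$ be the set of all $(t\omega,t\alpha,\beta)$ such that $t>0$ and $(\omega,\alpha,\beta)\in\Theta_+$ is a zero of $\nabla L$.

**Theorem 5.** *Assume (A1) and (A2), and let $K\subset\Theta$ be compact. The following hold almost surely.*

*(a) Every neighborhood of $\mathcal Z$ contains $\widehat\Theta^{\,c}_n\cap K$ for all large $n$.*

*(b) If $K$ contains $N$ wells with distinct levels, then $\widehat\Theta^{\,c}_n\cap K$ has at least $N$ connected components for all large $n$.*

*(c) If $\theta^*$ is interior to $K$, then $\sup\{\beta:\theta\in\widehat\Theta^{\,c}_n\cap K\}\to\beta^*$.*

Both proofs rest on a uniform law of large numbers for permuted scores, which does not require the permuted trajectories to be stable. Write $\theta^\flat\triangleq(\omega,\alpha,0)$. By induction, the coordinates of $D_t$ are nonnegative and
$$(\theta^\flat)^{\mathrm T}D_t=1.\tag{11}$$

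**Lemma 3.** *For compact $K\subset\Theta_+$ and $i\ge1$, we have $\sup_K\|C(\theta,\pi_i)\|\to0$ almost surely.*

*Proof.* We may take $K$ to be a box. We condition on the data and write $\pi=\pi_i$. Constants may depend on $K$ and on the data, but not on $n$.

By the ergodic theorem, $n^{-1}\sum_t\sup_Ke_t^{1+\gamma}$ is bounded. Also, $\sup_K\hat h_t\le1+\sup_Kh_t$ for large $t$. Hence, for some $c_0>0$ and all large $n$, at least $c_0n$ indices are *good*, meaning that $\inf_Ke_t\ge c_0$.

*Bounding the weights.* The first two coordinates of $D_t$ are bounded by (11). The third satisfies
$$D_{1,3}\le\frac1\beta,\qquad D_{t+1,3}\le\Big(\frac1\beta+D_{t,3}\Big)\frac{\beta}{\beta+\alpha e_{\pi(t)}}.$$
The last factor is at most one, so $\|D_t\|=O(n)$ always. If $\pi(t)$ is good, this factor is bounded away from one.

A given block of $l$ consecutive positions receives no good index with probability at most $(1-c_0)^l$. Take $l$ to be a large multiple of $\log n$. Outside an event of probability $n^{-2}$, every block then receives a good index. In that case, all coordinates of all $D_t$ are at most $M_n=c_1\log n$ throughout $K$.

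*A fixed parameter.* Fix $\theta$ and a coordinate, and let $D_t'$ be that coordinate of $D_t$, truncated at $M_n$. It depends on $\pi$ only through $\pi(1),\dots,\pi(t-1)$.

Let $e_t'\triangleq\min\{e_t,n^{1/8}\}$, with average $\bar e'$. Outside the exceptional event, the chosen coordinate of $C$ differs by $O(M_nn^{-\gamma/8})$ from
$$\frac1n\sum_t(a_t-e'_{\pi(t)})D_t'+\frac1n\sum_t(\bar e'-a_t)D_t',$$
where $a_t$ is the average of $e'_{\pi(t)},\dots,e'_{\pi(n)}$. Note that $a_t$ is the conditional mean of $e'_{\pi(t)}$ given $\pi(1),\dots,\pi(t-1)$.

By the Azuma–Hoeffding inequality, the first term exceeds $n^{-1/8}$ in modulus with probability at most $2\exp(-n^{1/2}/(2M_n^2))$. The bound of Hoeffding (1963) for sampling without replacement gives
$$\mathbb P\big(|a_t-\bar e'|>n^{1/4}(n-t+1)^{-1/2}\big)\le2\exp(-2n^{1/4}).$$
So the second term is at most $2M_nn^{-1/4}$ in modulus, except with probability $2n\exp(-2n^{1/4})$.

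*Uniformity.* The variance $\hat h_t$ is a polynomial in $\theta$ with nonnegative coefficients and degree $O(n)$. Hence $\|\nabla e_t\|=O(n)\,e_t$ on $K$. Likewise, $\bar h_t$ and the coordinates of $g_t$ are polynomials in $(\theta,e_1,\dots,e_n)$ with nonnegative coefficients and degree $O(n)$. Their total derivatives in $\theta$ are thus at most $O(n^2)$ times their values.

Since $\|D_t\|=O(n)$, it follows that $C(\cdot,\pi)$ is Lipschitz on $K$ with constant $O(n^3)$. Apply the previous bounds on a net of mesh $n^{-4}$, which has $O(n^{12})$ points. The failure probabilities are summable in $n$, and the Borel–Cantelli lemma finishes the proof. $\square$

### Proof of Theorem 4

We show that the permuted scores have a bias that exceeds the original score on $\mathcal U$. With $\bar D\triangleq n^{-1}\sum_tD_t$, we have
$$B=C+(1-\bar e)\bar D.$$
By (11) and the Cauchy–Schwarz inequality, the first two coordinates of $\bar D$ have squared norm at least $1/(\omega^2+\alpha^2)$. Since $\bar h_t\ge\omega$,
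$$D_{t+1,3}\ge\frac{\bar h_t}{\bar h_{t+1}}\ge\frac1{1+\beta+\alpha e_{\pi(t)}}.$$
By Jensen's inequality, the third coordinate of $\bar D$ is at least $1/(1+\beta+\alpha\bar e)-1/n$.

Lemmas 1 and 3 now show that, on a compact subset of $\mathcal U$, eventually $\|B(\theta,\pi_0)\|<\|B(\theta,\pi_i)\|$ for all $i\ge1$. All such parameters are accepted.

It remains to find a point of $\mathcal U$ inside a well $\mathcal W\subset\Theta$. For small $\tau>0$, the function $L-\tau\|\theta^\flat\|^2/2$ has an interior minimizer on $\mathcal W$, at which $\nabla L=\tau\theta^\flat$. Homogeneity of (1) in $(\omega,\alpha)$ gives $(\theta^\flat)^{\mathrm T}\nabla L=1-\mu$. At this point, therefore,
$$1-\mu=\tau\|\theta^\flat\|^2\ne0,\qquad\|\nabla L\|^2=\frac{(1-\mu)^2}{\omega^2+\alpha^2},$$
so it belongs to $\mathcal U$. Small closed balls around $\theta^*$ are wells, so $\mathcal U$ is never empty. $\square$

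### Proof of Theorem 5

We identify the limit of the centered score with the gradient of a scale-free criterion, whose regular level sets separate the wells. Let
$$L^\sharp(\theta)\triangleq\mathbb E\log(h_0/h_0^*)+\log\mu(\theta)=L(\mu\omega,\mu\alpha,\beta).$$
This is a $C^2$ function of the two variables $(\alpha/\omega,\beta)$. Wherever $\mu=1$, and in particular at zeros of $\nabla L$, we have $L^\sharp=L$ and $\nabla L^\sharp=\nabla L$. Every parameter can be rescaled to have $\mu=1$, so the zero set of $\nabla L^\sharp$ is $\mathcal Z$.

By Lemma 1, $C(\theta,\pi_0)\to\mu\nabla L^\sharp$ uniformly on $K$. By Lemma 3, the permuted statistics tend to zero uniformly. Thus every compact subset of $K\setminus\mathcal Z$ is eventually excluded, which proves (a).

At a root of $\nabla\ell_n$, identity (11) gives $\bar e=1$, and hence $C(\theta,\pi_0)=0$. So every root in $\Theta$ is accepted. In particular, the minimizers of $\ell_n$ over a well in $K$ are eventually accepted. They accumulate only at minimizers of $L$ over that well, so their $L^\sharp$ values converge to its level.

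By Sard's theorem, the critical values of a $C^2$ function of two variables form a null set. We can therefore choose a regular value of $L^\sharp$ between each two consecutive levels. By (a), $L^\sharp$ eventually omits these $N-1$ values on $\widehat\Theta_n^{\,c}\cap K$. The $N$ accepted minimizers then lie in different components, which proves (b).

By Theorem 1, all points of $\mathcal Z$ have $\beta\le\beta^*$. With (a), this gives the upper bound in (c). The lower bound holds because every small ball around $\theta^*$ eventually contains an accepted root. $\square$

We add some remarks.

(i) Theorem 1 gives a *root selection rule*. In a compact set with $\theta^*$ in its interior, the roots of $\nabla\ell_n$ accumulate only at zeros of $\nabla L$, and some root tends to $\theta^*$. Hence a root with the largest $\beta$ is strongly consistent.

(ii) The condition $\beta\ge\beta^*$ in Theorem 1 cannot be relaxed by any fixed margin, since $\delta$ can be taken arbitrarily small in Theorem 3.

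(iii) For centered ScoPe, the *upper* confidence limit for $\beta$ is consistent. By Theorem 2, the *lower* limit can stay below $5\beta^*/9$ for all large samples.

(iv) The discreteness of the noise in Theorem 2 is not essential. By the openness argument in Corollary 1, the well persists for nearby noises with smooth, positive densities.

(v) The examples of Theorem 3 are nearly integrated, and their noise has large kurtosis. Their wells are shallow, and we give no bound on the sample size at which they appear. We do not claim that the particular components displayed by Csáji (2016) persist.

## 7 CONCLUSIONS

False roots of the GARCH score need not be a small sample effect. Unlike its ARMA counterpart, the limiting quasi-likelihood of a correctly specified GARCH(1,1) model can have arbitrarily many local maxima inside the stationarity region, and its profile can have an arbitrary local shape. One constraint holds for every noise satisfying (A2): all false roots underestimate $\beta$.

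ScoPe regions keep their exact coverage, but their volume does not tend to zero, and centering does not remove the false components. Whether false roots with $\beta<\beta^*$ can occur for exactly Gaussian noise remains open.

## References

Åström, K. J. and Söderström, T. (1974). Uniqueness of the maximum likelihood estimates of the parameters of an ARMA model. *IEEE Transactions on Automatic Control*, 19.

Berkes, I., Horváth, L. and Kokoszka, P. (2003). GARCH processes: structure and estimation. *Bernoulli*, 9.

Bollerslev, T. (1986). Generalized autoregressive conditional heteroskedasticity. *Journal of Econometrics*, 31.

Carè, A., Weyer, E., Csáji, B. Cs. and Campi, M. C. (2024). Signed-perturbed sums estimation of ARX systems: exact coverage and strong consistency. arXiv:2402.11528.

Csáji, B. Cs. (2016). Score permutation based finite sample inference for generalized autoregressive conditional heteroskedasticity (GARCH) models. *AISTATS*. arXiv:1807.08390.

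Doornik, J. A. and Ooms, M. (2008). Multimodality in GARCH regression models. *International Journal of Forecasting*, 24.

Engle, R. F. (1982). Autoregressive conditional heteroscedasticity with estimates of the variance of United Kingdom inflation. *Econometrica*, 50.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58.

Kolumbán, S., Vajk, I. and Schoukens, J. (2015). Perturbed datasets methods for hypothesis testing and structure of corresponding confidence sets. *Automatica*, 51.

Ljung, L. (1977). On positive real transfer functions and the convergence of some recursive schemes. *IEEE Transactions on Automatic Control*, 22.

Nelson, D. B. (1990). ARCH models as diffusion approximations. *Journal of Econometrics*, 45.

Straumann, D. and Mikosch, T. (2006). Quasi-maximum-likelihood estimation in conditionally heteroscedastic time series: a stochastic recurrence equations approach. *Annals of Statistics*, 34.

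Szentpéteri, Sz. and Csáji, B. Cs. (2024). Finite-sample identification of linear regression models with residual-permuted sums. arXiv:2406.05440.

Werge, N. and Wintenberger, O. (2022). AdaVol: an adaptive recursive volatility prediction method. *Econometrics and Statistics*. arXiv:2006.02077.
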